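# On the Undecidability of Convex Analytic Inequalities Built from \(2^x\), sin and arctan

Claude

*Autonomous unpublished manuscript*

We study systems of convex inequalities given in closed form, that is, by formulas in rational constants, addition, multiplication, \(2^x\), \(\sin x\) and \(\arctan x\). All such functions are real analytic. We prove that no algorithm decides feasibility, even for one strictly convex inequality in one variable whose left-hand side either stays at least \(1\) or reaches \(-1\).

More generally, the projections of strict systems of this kind are exactly the open convex sets whose rational points are recursively enumerable. A corresponding theorem holds for sets of feasible right-hand sides. It yields a fixed pair of convex inequalities in two variables whose feasibility is undecidable as the integer right-hand sides vary. Recognizing killing constraints is \(\Sigma^0_2\)-complete. In contrast, feasibility with a margin is decidable for a class of convex formulas without nesting, although it is undecidable for that class if convexity is dropped.

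## 1. INTRODUCTION

Let \(f_1,\dots,f_m\) be convex real analytic functions on \(\mathbb R^n\). We are concerned with the system

\[
f_i(x)\le b_i,\qquad i=1,\dots,m, \tag{1.1}
\]

and with the set \(\mathcal B(f)\) of vectors \(b\in\mathbb R^m\) for which it is feasible.

Obuchowska [12] studied these systems, starting from the lack of a simple and efficient feasibility test. Her analysis uses three notions:

- The \(k\)th constraint is *killing* if, for some \(b\), changing \(b_k\) alone changes the feasibility status.
- An *irreducible infeasible set* (IIS) is a minimal infeasible subsystem.
- An *infeasibility set* is a set of constraints whose removal leaves a feasible system.

She found all killing constraints by linear programming under a *growth condition*, numbered (2.2) in [12], which makes each \(f_i\) affine along its directions of recession.

We ask whether a general feasibility test exists at all. The functions must then be specified by finite data, and we use explicit formulas.

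**Definition 1.1.** A *closed form* is a function obtained from the coordinates and rational constants by finitely many additions, multiplications, and applications of \(2^u\), \(\sin u\) and \(\arctan u\).

Every closed form is real analytic on the whole space. Both \(\pi=4\arctan1\) and \(\cos u\) are closed forms.

For polynomials, feasibility is decidable by Tarski's theorem [19]. If \(2^u\) is added, it is decidable under Schanuel's conjecture, by Macintyre and Wilkie [8]; see [3] for a recent proof. With the sine it is undecidable, by Richardson [14], with refinements by Wang [20] and Laczkovich [6]. In particular, one cannot decide whether a polynomial in \(x_i\) and \(\sin\pi x_i\) stays above \(1\) or takes a value below \(-1\) [13, Theorem 9.2].

These negative results create a narrow dip at each solution of a Diophantine equation, which a convex function cannot do. Jeroslow's theorem [4] similarly depends on integer variables. For functions specified by arbitrary programs, noncomputability in optimization is familiar, going back to Specker's sequences [18]; see also [5]. To our knowledge, undecidability has not been established for convex functions given by elementary formulas.

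Our approach is to make the formula itself carry out a bounded search, so accurately that its Hessian stays positive definite. Section 2 proves the required approximation theorem. It uses the substitution bases of Mazzanti [11] and Marchenkov [9], and Whitney's method of patching Taylor polynomials [21]. Its closest predecessor is the theorem of Laczkovich and Ruzsa [7] on uniform approximation by elementary functions with arbitrary real constants. We need rational constants and control of two derivatives. Approximation by convex analytic functions, with no formula required, is treated by Azagra [2].

Section 3 contains the main results. Theorem 3.1 characterizes projections and is a convex counterpart of the Davis–Putnam–Robinson–Matiyasevich theorem [10]. Theorem 3.2 determines the possible interiors of \(\mathcal B(f)\). Section 4 treats single inequalities, irreducible infeasible sets and killing constraints. It also shows that even under the growth condition no feasibility test has a computable time bound. Section 5 gives an algorithm for convex formulas without nesting.

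## 2. APPROXIMATION BY CLOSED FORMS

For \(z\in\mathbb R^k\) put

\[
T_0(z)=100+|z|^2,\qquad T_{h+1}(z)=2^{T_h(z)}.
\]

We call these closed forms *towers*. A function is *moderate* if its absolute value is bounded by a tower. Sums, products and compositions of moderate functions are moderate. By induction on the formula, every partial derivative of a closed form is moderate.

We write \(u_+=\max(u,0)\). For a \(C^2\) function \(g\) we use the pointwise quantity

\[
\|g\|(z)=\max_{|\alpha|\le2}|\partial^\alpha g(z)|,
\]

which satisfies \(\|g_1g_2\|\le4\|g_1\|\|g_2\|\).

A map on tuples of integers or rationals is *Kalmár computable* if it can be computed in time bounded by a fixed iterate of the exponential function of the input length. A function \(\varphi:\mathbb R^k\to\mathbb R\) is *Kalmár computable* if such a map, given a rational point \(q\) and an integer \(N\ge1\), returns a rational within \(1/N\) of \(\varphi(q)\).

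**THEOREM 2.1** (Mazzanti [11], Marchenkov [9]). *Every Kalmár computable map \(\mathbb N^r\to\mathbb N\) is obtained by substitution alone from constants, projections and the functions*

\[
a+b,\qquad (a-b)_+,\qquad ab,\qquad \lfloor a/b\rfloor,\qquad 2^a,
\]

*where \(\lfloor a/0\rfloor=0\).*

**Definition 2.1.** For an open set \(\Omega\subset\mathbb R^k\), let \(\mathcal A(\Omega)\) consist of those \(g\in C^2(\Omega)\) such that, for every tower \(T\), some closed form \(G\) satisfies \(\|G-g\|\le1/T\) on \(\Omega\).

Closed forms belong to \(\mathcal A(\Omega)\), and \(\|g\|\) is moderate for every \(g\in\mathcal A(\Omega)\).

**LEMMA 2.1.**

(a) *If \(H\) is a closed form and \(g_1,\dots,g_r\in\mathcal A(\Omega)\), then \(H(g_1,\dots,g_r)\in\mathcal A(\Omega)\).*

(b) *Let \(g\in C^2(\Omega)\). If for every tower \(T\) some \(g_T\in\mathcal A(\Omega)\) satisfies \(\|g_T-g\|\le1/T\), then \(g\in\mathcal A(\Omega)\).*

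(c) *Let \(g\in\mathcal A(\Omega)\), and let \(\chi\in\mathcal A(\mathbb R^k)\) have support in \(\Omega\). Then \(\chi g\), extended by zero, belongs to \(\mathcal A(\mathbb R^k)\).*

*Proof.* (a) Take closed forms with \(\|G_j-g_j\|\le1/T\le1\). The functions \(\|g_j\|\) and the derivatives of \(H\) up to order three are moderate. The chain rule and the mean value theorem therefore give \(\|H(G)-H(g)\|\le T'/T\), for a tower \(T'\) independent of \(T\) and of the \(G_j\). Now take \(T\) high enough.

(b) This follows from the triangle inequality.

(c) For every closed form \(G\), part (a) gives \(\chi G\in\mathcal A(\mathbb R^k)\). The quantity \(\|\chi G-\chi g\|\) vanishes outside \(\Omega\) and is at most \(4\|\chi\|\|G-g\|\) inside it. Apply (b). ∎

We will use a tower \(M=T_h\), \(h\ge1\), as a precision parameter. By induction, \(\|T_h\|\le T_h^2\). Indeed, this holds for \(h=0\), and it implies

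\[
\|T_{h+1}\|\le2T_h^4T_{h+1}\le T_{h+1}^2.
\]

Differentiating \(M^p=2^{pT_{h-1}}\) now gives, for each real \(p\),

\[
\|M^p\|\le C_pM^{p+1/8}, \tag{2.1}
\]

with \(C_p\) independent of \(h\).

The notation \(A\lesssim B\) will mean \(A\le TB\) for a tower \(T\) independent of \(h\). An error \(\lesssim M^{-1/2}\) is below the reciprocal of any prescribed tower, everywhere, once \(h\) is large. Such an estimate therefore suffices for Lemma 2.1(b).

**LEMMA 2.2.** *Let \(g\in\mathcal A(\Omega)\).*

(a) *If \(g\ge1/T\) for some tower \(T\), then \(1/g\in\mathcal A(\Omega)\).*

(b) *The function \(g_+^3\) belongs to \(\mathcal A(\Omega)\).*

(c) *If \(\operatorname{dist}(g,\mathbb Z+\frac12)\ge1/T\) for some tower \(T\), then the nearest integer \([g]\) belongs to \(\mathcal A(\Omega)\).*

(d) *Let \(n_1,\dots,n_r\in\mathcal A(\Omega)\) be integer valued, and let \(A:\mathbb Z^r\to\mathbb Q\) be Kalmár computable. Then the locally constant function \(A(n_1,\dots,n_r)\) belongs to \(\mathcal A(\Omega)\).*

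*Proof.* (a) The analytic function \(\kappa(s)=(\arctan s-s)/s^3\) is bounded on \(\mathbb R\), together with its first two derivatives. We have

\[
M\Big(\frac\pi2-\arctan(Mg)\Big)-\frac1g=M^{-2}g^{-3}\kappa\Big(\frac1{Mg}\Big).
\]

The first term on the left lies in \(\mathcal A(\Omega)\). By (2.1), the right side has norm \(\lesssim M^{-15/8}\).

(b) The function \(\psi(s)=-|s|^3/(1+2^{|s|})\) is \(C^2\) and bounded, together with its first two derivatives. We have

\[
\frac{g^3}{1+2^{-Mg}}-g_+^3=M^{-3}\psi(Mg).
\]

The fraction lies in \(\mathcal A(\Omega)\) by (a). The right side has norm \(\lesssim M^{-23/8}M^{9/4}=M^{-5/8}\).

(c) Since \(\cos^2\pi g\ge T^{-2}\), part (a) applies to both denominators in the identity

\[
[g]=g-\frac1\pi\arctan\frac{\sin\pi g\,\cos\pi g}{\cos^2\pi g}.
\]

(d) For integers \(a\) and \(b\ge1\),

\[
\Big\lfloor\frac ab\Big\rfloor=\Big[\frac{2a+1}{2b}-\frac12\Big],
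\qquad
a_+=a\Big(1+\Big\lfloor\frac a{a^2+1}\Big\rfloor\Big).
\]

The number in square brackets has distance at least \(1/(2b)\) from \(\mathbb Z+\frac12\). To include \(b=0\), divide by \(b+(1-b)_+\) and multiply the result by \(1-(1-b)_+\).

By (a), (c) and Lemma 2.1(a), the \(\mathbb N\)-valued members of \(\mathcal A(\Omega)\) are therefore closed under all the operations of Theorem 2.1. They also include the functions \((\pm n_j)_+\). Finally, write \(A=(A_1-A_2)/(1+A_3)\), where the \(A_i\) are \(\mathbb N\)-valued Kalmár computable functions of the \((\pm n_j)_+\). ∎

**THEOREM 2.2.** *Let \(\varphi\in C^3(\mathbb R^k)\) be Kalmár computable, with moderate derivatives of orders \(0\) to \(3\). For every tower \(T\) there is a closed form \(f\) with \(\|f-\varphi\|\le1/T\) on all of \(\mathbb R^k\).*

*Proof.* Difference quotients with step \(\delta\le1\) approximate the first and second derivatives of \(\varphi\) with error at most \(\delta\) times a moderate function. Hence these derivatives are Kalmár computable too.

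Put

\[
\theta(u)=(\cos\pi u+\tfrac12)_+^3,\qquad
\beta(u)=\frac{\theta(u)}{\theta(u)+\theta(u-1)}.
\]

The denominator is at least \(1/8\). The function \(\beta\) is \(C^2\), has period \(2\), is supported within distance \(2/3\) of \(2\mathbb Z\), and satisfies \(\beta(u)+\beta(u-1)=1\).

Let \(y_0=M(z)\) and \(y_i=M(z)z_i\) for \(1\le i\le k\). For \(\epsilon\in\{0,1\}^{k+1}\) define

\[
\chi_\epsilon=\prod_{i=0}^k\beta(y_i-\epsilon_i),\qquad
\Omega_\epsilon=\{z:\operatorname{dist}(y_i-\epsilon_i,2\mathbb Z)<\tfrac34\ \text{for all }i\}.
\]

The \(\chi_\epsilon\) sum to \(1\), and \(\chi_\epsilon\) has support in \(\Omega_\epsilon\). They belong to \(\mathcal A(\mathbb R^k)\) by Lemma 2.2. By (2.1),

\[
|\partial^\alpha\chi_\epsilon|\lesssim M^{9|\alpha|/8},\qquad|\alpha|\le2. \tag{2.2}
\]

By Lemma 2.2(c), the integer-valued functions \(n_i=\epsilon_i+2[(y_i-\epsilon_i)/2]\) belong to \(\mathcal A(\Omega_\epsilon)\). They satisfy \(|n_i-y_i|<1\). The locally constant rational point \(q=(n_1,\dots,n_k)/n_0\) thus satisfies

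\[
|q_i-z_i|\le\frac{1+|z_i|}{M-1}.
\]

For \(|\alpha|\le2\), choose Kalmár computable rationals \(a_\alpha(n_0,\dots,n_k)\) within \(n_0^{-3}\) of \(\partial^\alpha\varphi(q)\), and set

\[
P_\epsilon(z)=\sum_{|\alpha|\le2}\frac{a_\alpha}{\alpha!}(z-q)^\alpha.
\]

Lemma 2.2(d) gives \(P_\epsilon\in\mathcal A(\Omega_\epsilon)\). Since \(q\) and the \(a_\alpha\) are locally constant, Taylor's formula gives

\[
|\partial^\alpha(P_\epsilon-\varphi)|\lesssim M^{|\alpha|-3}\quad\text{on }\Omega_\epsilon,\qquad|\alpha|\le2. \tag{2.3}
\]

By Lemma 2.1(c), the function \(S=\sum_\epsilon\chi_\epsilon P_\epsilon\) belongs to \(\mathcal A(\mathbb R^k)\). Applying Leibniz's rule, (2.2) and (2.3) to \(S-\varphi=\sum_\epsilon\chi_\epsilon(P_\epsilon-\varphi)\), we obtain \(\|S-\varphi\|\lesssim M^{-3/4}\). Lemma 2.1(b) completes the proof. ∎

**COROLLARY 2.1.** *Let \(\varphi(e,t)\), \(e\in\mathbb N\), \(t\in\mathbb R\), be Kalmár computable with \(e\) as an additional input. Suppose that it is \(C^3\) in \(t\), with derivatives of orders \(0\) to \(3\) moderate in \((e,t)\). For every tower \(T\) there is one closed form \(f\) in two variables such that*

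\[
|\partial_t^j(f-\varphi)(e,t)|\le1/T(e,t),\qquad e\in\mathbb N,\quad t\in\mathbb R,\quad j=0,1,2.
\]

*Proof.* Apply Theorem 2.2 to \((u,t)\mapsto\sum_{e\in\mathbb N}(1-4(u-e)^2)_+^4\,\varphi(e,t)\). ∎

## 3. PROJECTIONS AND FEASIBLE RIGHT-HAND SIDES

**Definition 3.1.** An open convex set is *enumerable* if its rational points form a recursively enumerable set.

The function \(v\) in the next lemma need not be computable. The case \(d=0\) is allowed.

**LEMMA 3.1.** *Let \(v:\mathbb R^d\to\mathbb R\) be convex and Lipschitz, and let \(\{(x,y):v(x)<y\}\) be enumerable. There is a closed form \(f(x,t)\) on \(\mathbb R^{d+1}\), with everywhere positive definite Hessian, such that*

\[
f(x,t)>v(x),\qquad \lim_{t\to\infty}f(x,t)=v(x).
\]

*Proof.* Let \(L\) be an integer Lipschitz constant of \(v\) for the \(\ell_1\) norm. List the rational points of the strict epigraph as \((x_j,y_j)\), \(j\ge0\). We make this list Kalmár computable by repeating a fixed point \((x_0,y_0)\) at every step at which the enumerating machine produces no output. Put

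\[
\tau_j=2^j\big(|y_j-y_0|+L|x_j-x_0|_1\big),
\]

so that \(\tau_0=0\), and define

\[
w(x,t)=\inf_\lambda\Big\{\sum_j\lambda_jy_j+L\Big|x-\sum_j\lambda_jx_j\Big|_1+\Big(\sum_j\lambda_j\tau_j-t\Big)_+\Big\}. \tag{3.1}
\]

Here \(\lambda\) ranges over the finitely supported probability vectors.

Convexity and the Lipschitz property of \(v\) give \(w\ge v\). The expression in braces is jointly convex in \((\lambda,x,t)\) and uniformly Lipschitz in \((x,t)\), so \(w\) is convex and Lipschitz. For \(t\ge\tau_j\) we have \(w(x,t)\le y_j+L|x-x_j|_1\). By density of the listed points, \(w(x,t)\to v(x)\) as \(t\to\infty\).

We next show that \(w\) is Kalmár computable. Let \(w_N\) be defined by (3.1) with only the indices \(j\le N\). Given \(\lambda\), put \(s=\sum_{j>N}\lambda_j\tau_j\), and move all weight from the indices \(j>N\) to the index \(0\). The first two terms in (3.1) together increase by at most \(2^{-N}s\). The third decreases by at least \((s-|t|)_+\). Since \(2^{-N}s-(s-|t|)_+\le2^{-N}|t|\), we obtain

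\[
w\le w_N\le w+2^{-N}|t|.
\]

At a rational point, \(w_N\) is the value of a finite linear program with Kalmár computable data. This proves the claim.

We now smooth \(w\). Write \(z=(x,t)\) and \(k=d+1\). Let \(\rho\) be the probability density on \(\mathbb R^k\) proportional to \(\prod_i(1-u_i^2)_+^4\), and put

\[
W(z,\sigma)=\int w(z+\sigma u)\rho(u)\,du.
\]

This function is jointly convex and is even in \(\sigma\), so it is nondecreasing for \(\sigma\ge0\). Hence \(\varphi_1(z)=W(z,2^{-t})\) is convex, and

\[
w\le\varphi_1\le w+C2^{-t}
\]

for a constant \(C\). Riemann sums show that \(\varphi_1\) is Kalmár computable, because the integrand has a moderate Lipschitz constant. Differentiating

\[
\varphi_1(z)=2^{kt}\int w(u)\rho\big(2^t(u-z)\big)\,du
\]

shows that it is \(C^3\) with moderate derivatives.

Finally, let \(E(x,t)=\exp(|x|^2-t)\). Its second derivative in the direction \((\xi,\eta)\) is

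\[
E\cdot\big(2|\xi|^2+(2\langle x,\xi\rangle-\eta)^2\big)\ \ge\ \frac{E}{2+4|x|^2}\,(|\xi|^2+\eta^2).
\]

Apply Theorem 2.2 to \(\varphi_1+E\), with a tower satisfying \(1/T\le E/\big(2k(2+4|x|^2)\big)\). The error in the Hessian has operator norm at most \(k/T\), so the resulting closed form \(f\) has positive definite Hessian. Moreover,

\[
v+\tfrac12E\le f\le w+C2^{-t}+\tfrac32E,
\]

which proves the remaining assertions. ∎

**THEOREM 3.1.** *For \(U\subset\mathbb R^d\) the following are equivalent.*

(a) *\(U\) is open, convex and enumerable.*

(b) *\(U=\{x:\exists y\ \ f_i(x,y)<0,\ i=1,\dots,m\}\) for finitely many convex closed forms \(f_i\), with any number of auxiliary variables \(y\).*

(c) *There is one closed form \(f\) on \(\mathbb R^{d+1}\), with everywhere positive definite Hessian, such that*

\[
U=\{x:\exists t\ \ f(x,t)<0\}=\{x:\exists t\ \ f(x,t)\le0\}.
\]

*Proof.* Clearly (c) implies (b). A set as in (b) is open and convex. A rational point belongs to it exactly when it has a rational witness \(y\). The strict inequalities at such a witness can be confirmed by evaluation to sufficient accuracy. This gives (a).

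Assume (a). If \(U\) is empty, take \(f=1+|x|^2+t^2\). Otherwise translate by a rational vector so that \(0\in U\), and put

\[
v(x)=\inf\{s>0:x/s\in U\}-1.
\]

This function is convex and Lipschitz, and \(U=\{v<0\}\). The inequality \(v(x)<y\) holds exactly when \(y>-1\) and \(x/(1+y)\in U\). Thus Lemma 3.1 applies and gives (c). ∎

We call \(U\subset\mathbb R^m\) *upward closed* if \(U+\mathbb R^m_+\subset U\).

**THEOREM 3.2.** *For every system (1.1) of convex closed forms, the interior of \(\mathcal B(f)\) is nonempty, convex, upward closed and enumerable.*

*Conversely, every open set \(U\subset\mathbb R^m\) with these properties equals \(\mathcal B(f)\) for a system of \(m\) closed forms in \(m\) variables, each with everywhere positive definite Hessian.*

*Proof.* The interior of \(\mathcal B(f)\) consists of the vectors \(b\) for which the strict system \(f_i(x)<b_i\) is feasible. The first assertion therefore follows from Theorem 3.1.

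For the converse we use variables \(x\in\mathbb R^{m-1}\) and \(t\in\mathbb R\). If \(U=\mathbb R^m\), take every \(f_i\) equal to \(2^{|x|^2-t}-t\). Otherwise, with \(\mathbf1=(1,\dots,1)\), put

\[
v(x)=\inf\{y:(x,0)+y\mathbf1\in U\}.
\]

Since \(U\) is nonempty, proper and upward closed, \(v\) is finite and Lipschitz. It is convex, and \(v(x)<y\) exactly when \((x,0)+y\mathbf1\in U\). Let \(g(x,t)\) be the closed form given by Lemma 3.1, and set

\[
f_i=x_i+g\quad(i<m),\qquad f_m=g.
\]

The vector \((f_1,\dots,f_m)=(x,0)+g\mathbf1\) always lies in \(U\), because \(g>v\). Hence \(\mathcal B(f)\subset U\).

If \(b\in U\), take \(x_i=b_i-b_m\). Then \(v(x)<b_m\), so \(g(x,t)\le b_m\) for large \(t\). Such a point solves (1.1). ∎

**COROLLARY 3.1.** *For every nonempty recursively enumerable set \(H\subset\mathbb N\) there are strictly convex closed forms \(f_1,f_2\) on \(\mathbb R^2\) such that, for all \(e\in\mathbb N\), the system*

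\[
f_1(x,t)\le-e,\qquad f_2(x,t)\le e^2 \tag{3.2}
\]

*is feasible if and only if \(e\in H\). In particular, feasibility is undecidable for one fixed pair \(f_1,f_2\).*

*Proof.* Put \(\delta_j=1/(2j+3)\) and \(p_j=(-j-\delta_j,\ j^2-\delta_j)\). Apply Theorem 3.2 to

\[
U=\operatorname{conv}\{p_j:j\in H\}+(0,\infty)^2.
\]

This set is enumerable, since a point belongs to it exactly when it strictly dominates a rational convex combination of these \(p_j\). It contains \((-e,e^2)\) if \(e\in H\).

Let \(e\notin H\), and put \(\ell(b)=2eb_1+b_2+e^2\). For \(j\ne e\),

\[
\ell(p_j)=(j-e)^2-\frac{2e+1}{2j+3}\ge0,
\]

because \(2e+1\le2j+1+2|j-e|\). Thus \(\ell>0\) on \(U\), whereas \(\ell(-e,e^2)=0\). ∎

The proof shows that, whenever (3.2) is infeasible,

\[
2e(f_1+e)+(f_2-e^2)>0\quad\text{everywhere}.
\]

So multipliers of the kind considered in [12, Theorem 3.3] are known in advance. What cannot be decided is whether they work.

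**COROLLARY 3.2.** *A real number is the infimum of a convex closed form if and only if the rationals greater than it are recursively enumerable. A strictly convex function of one variable always suffices. In particular, such an infimum can be noncomputable.*

*Proof.* Take \(m=1\) in Theorem 3.2. For the last assertion use Specker's number \(-\sum_{j\in H}4^{-j}\), where \(H\) is the halting set. ∎

## 4. IRREDUCIBLE INFEASIBLE SETS AND KILLING CONSTRAINTS

We first show that the difficulty persists far from the boundary between feasibility and infeasibility. Fix a standard numbering of Turing machines started on a blank tape. Each machine accepts, rejects or runs forever. No decidable set contains all the accepting machines and none of the rejecting ones [17].

**THEOREM 4.1.** *There is a closed form \(f(e,t)\) with the following properties for every \(e\in\mathbb N\).*

(a) *We have \(0<\partial_t^2f(e,t)<5\) for all \(t\), and \(f(e,t)\ge1\) for \(t\le0\).*

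(b) *If machine \(e\) accepts, then \(f(e,t)\le-1\) for some \(t\). Otherwise \(f(e,t)\ge1\) for all \(t\).*

(c) *If machine \(e\) halts, then \(f(e,\cdot)\) is strongly convex.*

*Proof.* Let \(g(t)=\sqrt{1+t^2}-t\). Then \(g>0\), \(g\le1\) for \(t\ge0\), and \(g''=(1+t^2)^{-3/2}\).

If machine \(e\) never halts, put \(r(e,t)=0\). If it halts at step \(j\ge1\), put

\[
r(e,t)=c\big((2^{-j}t-1)^2-1\big),
\]

where \(c=6\) on acceptance and \(c=1\) on rejection. Let \(\varphi=3+g+r\).

If the machine has not halted after \(N\) steps, then \(|r|\le6\cdot2^{-N}(t^2+2|t|)\). Hence \(\varphi\) is Kalmár computable. Its derivatives in \(t\) of orders \(0\) to \(3\) are \(O(1+t^2)\), uniformly in \(e\). Corollary 2.1 gives a closed form with

\[
|f-\varphi|\le1,\qquad|\partial_t^2(f-\varphi)|\le g''/2.
\]

On acceptance, \(\varphi(e,2^j)\le-2\). In the other cases \(\varphi\ge2\) everywhere, and in all cases \(\varphi\ge3\) for \(t\le0\). Finally, \(\partial_t^2r\) is a constant in \([0,3]\), and it is positive if the machine halts. The three assertions follow. ∎

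A strongly convex function has no nonzero direction of recession, so it satisfies the growth condition of [12]. Part (b) of the next corollary therefore applies within the setting of that paper.

**COROLLARY 4.1.** *Consider convex closed forms in one variable.*

(a) *No algorithm distinguishes those that are everywhere at least \(1\) from those that take a value at most \(-1\).*

(b) *Suppose that an algorithm makes this distinction for all strongly convex inputs, with no requirement on other inputs. Then its running time on the strongly convex inputs of the two kinds is not bounded by any computable function of the length of the formula.*

(c) *No algorithm finds an IIS of every infeasible system of two such inequalities. The same holds for finding a minimal infeasibility set.*

*Proof.* Let \(f\) be as in Theorem 4.1. Part (a) is immediate.

For (b), run the algorithm on \(f(e,\cdot)\) and stop it when the supposed time bound expires. This procedure always terminates, and it separates the accepting machines from the rejecting ones, which is impossible.

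For (c), the system \(f(e,t)\le0,\ t\le0\) is always infeasible. Its only IIS is \(\{1,2\}\) if machine \(e\) accepts, and \(\{1\}\) otherwise. Likewise, the only minimal infeasibility set of \(f(e,t)\le0,\ 1+t^2\le0\) is \(\{2\}\) if the machine accepts, and \(\{1,2\}\) otherwise. ∎

Killing constraints are harder still. Recall that a property is \(\Sigma^0_2\) if it has the form \(\exists a\,\forall b\,R\), where \(a,b\) range over \(\mathbb N\) and \(R\) is decidable. The property that a machine produces only finitely many outputs is \(\Sigma^0_2\)-complete [17].

We use the following theorem of Rockafellar [16]: a feasible program whose objective and constraints are faithfully convex, in particular convex and analytic on \(\mathbb R^n\), has the same value as its Lagrangian dual.

**THEOREM 4.2.** *On systems of convex closed forms, the property that the \(k\)th constraint is killing agrees with a \(\Sigma^0_2\) property. It is \(\Sigma^0_2\)-hard already for one strictly convex constraint in one variable. Thus it cannot be decided even with an oracle for the halting problem.*

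*Proof.* We claim that constraint \(k\) is killing exactly when there are rational vectors \(c,c'\), differing only in coordinate \(k\), such that the strict system \(f(x)<c'\) is feasible and \(f(x)<c\) is not. Strict feasibility is recursively enumerable, so this is a \(\Sigma^0_2\) condition.

Suppose that constraint \(k\) is killing. For some \(b\), the problem of minimizing \(f_k\) subject to \(f_i\le b_i\), \(i\ne k\), is feasible and has finite value. By Rockafellar's theorem, \(f_k+\sum_{i\ne k}\lambda_if_i\) is bounded below for some \(\lambda_i\ge0\). Take a rational \(c'>f(0)\). Lowering its \(k\)th coordinate sufficiently gives the required \(c\).

Conversely, let \(c,c'\) be given, so that \(c_k<c'_k\). Let \(c''\) be obtained from \(c\) by decreasing \(c_k\) by \(1\). If \(f(x)\le c''\) had a solution, a convex combination of it with a solution of \(f(x)<c'\) would solve \(f(x)<c\). Hence \(c''\notin\mathcal B(f)\), while \(c'\in\mathcal B(f)\). This proves the claim.

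For hardness, let \(S_e\subset\{1,2,\dots\}\) be the set of steps at which machine \(e\) produces an output. Put

\[
\varphi(e,t)=2^{-t}+\sum_{j\in S_e}\big(2^{-t/2^j}-1\big).
\]

The \(j\)th summand and its first three derivatives are bounded in absolute value by \(2^{-j}(1+|t|)2^{|t|}\). Hence Corollary 2.1 applies. Since \(\partial_t^2\varphi\ge(\log2)^22^{-t}\), it gives a closed form \(f(e,t)\) with \(\partial_t^2f>0\) and \(|f-\varphi|\le1\).

By monotone convergence, \(\inf_t\varphi(e,t)=-|S_e|\). A single constraint is killing exactly when its function is bounded below. For \(f(e,\cdot)\) this happens exactly when \(S_e\) is finite. ∎

## 5. FORMULAS WITHOUT NESTING

**Definition 5.1.** A function on \(\mathbb R^n\) is *flat* if it is a rational polynomial in the coordinates and in finitely many functions \(2^{p(x)}\), \(\sin\pi p(x)\), \(\cos\pi p(x)\), where each \(p\) is a rational polynomial with \(p(0)=0\).

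The functions in the form of Richardson's theorem quoted in Section 1 are flat. We show that convexity removes that undecidability, so Theorem 4.1 has no counterpart among flat functions.

The exponentials of distinct polynomials without constant term are linearly independent over \(\mathbb C[x]\). A flat function therefore has a unique expansion, which can be computed,

\[
f=q_0+\sum_{P\ne0}q_Pe^{P},\qquad P=a\log2+i\pi b. \tag{5.1}
\]

Here the sum is finite, \(a,b\in\mathbb Q[x]\) vanish at \(0\), \(q_0\in\mathbb Q[x]\), and the \(q_P\in\mathbb Q(i)[x]\) are nonzero.

We write \(D_s\) for the derivative in the direction \(s\). A term of the sum is *\(s\)-invariant* if \(D_sP=0\) and \(D_sq_P=0\). By comparison of degrees, this is equivalent to \(D_sq_P+q_PD_sP=0\). Let \(f^s\) be \(q_0\) plus the \(s\)-invariant terms. It is flat, because conjugate terms are kept together.

**LEMMA 5.1.** *Let \(g(t)=\sum_jr_j(t)e^{Q_j(t)}\) be a finite sum, with nonzero complex polynomials \(r_j\) and distinct complex polynomials \(Q_j\) vanishing at \(0\). If \(g(t)\to0\) as \(t\to\infty\), then \(\operatorname{Re}Q_j(t)\to-\infty\) for all \(j\).*

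*Proof.* Suppose not. Let \(\omega\) have the fastest growth among the functions \(t^{\deg r_j}e^{\operatorname{Re}Q_j}\). Then \(\omega\ge1\) for large \(t\), so \(g/\omega\to0\). On the other hand,

\[
g/\omega=\sum_{j\in J}c_je^{i\operatorname{Im}Q_j}+o(1),
\]

where \(J\ne\emptyset\), the \(c_j\) are nonzero, and the phases differ by nonconstant polynomials. For a nonconstant real polynomial \(b\), the integral \(\int_0^Re^{ib(t)}dt\) stays bounded. The mean square of the displayed sum over \([0,R]\) therefore tends to \(\sum|c_j|^2>0\), a contradiction. ∎

**LEMMA 5.2.** *Let \(f\) be convex and flat. A vector \(s\) is a direction of recession of \(f\) if and only if*

(a) *\(D_sq_0\) is a nonpositive constant, and*

(b) *for some \(x\), every term of the sum in (5.1) that is not \(s\)-invariant satisfies \(\operatorname{Re}P(x+ts)\to-\infty\) as \(t\to\infty\).*

*In that case, for every \(x\), the function \(f(x+ts)\) decreases to \(-\infty\) if \(D_sq_0<0\). If \(D_sq_0=0\), it decreases to \(f^s(x)\), and \(f^s\) is convex.*

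*Proof.* The limit \(\gamma\in(-\infty,\infty]\) of \(D_sf(x+ts)\) as \(t\to\infty\) is independent of \(x\), and \(s\) is a direction of recession exactly when \(\gamma\le0\) [15, Theorems 8.5 and 8.6]. Conditions (a) and (b) give \(\gamma=D_sq_0\le0\).

Conversely, let \(\gamma\le0\). Write \(D_sf-\gamma=\sum_Pr_Pe^P\), where

\[
r_0=D_sq_0-\gamma,\qquad r_P=D_sq_P+q_PD_sP\quad(P\ne0).
\]

Group the nonzero terms according to the polynomial \(D_sP\). Within a group, the polynomial \(Q(t)=P(x+ts)-P(x)\) is the same.

For \(x\) outside the zero set of a nonzero analytic function, different groups have different \(Q\), and the coefficient \(\sum r_P(x+ts)e^{P(x)}\) of each group is nonzero at \(t=0\). For these \(x\), Lemma 5.1 gives \(\operatorname{Re}P(x+ts)\to-\infty\) whenever \(r_P\ne0\). In particular \(r_0=0\). This proves (a) and (b).

If \(\gamma<0\), then \(f(x+ts)\to-\infty\) for all \(x\). If \(\gamma=0\), we have shown that \(f(x+ts)\to f^s(x)\) on a dense set. Finite convex functions that have finite limits on a dense set converge everywhere to a finite convex function [15, Theorem 10.8]. By continuity, that function is \(f^s\). ∎

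For convex flat functions \(f_1,\dots,f_m\), put \(\mu=\inf_x\max_if_i(x)\). The following procedure combines Lemma 5.2 with elimination along directions of recession, an idea used by Abrams [1] and in Algorithm A of [12].

**ALGORITHM A.**

**Step 1.** If no constraint remains, return \(\mu=-\infty\). Otherwise compute from (5.1) the rational subspace \(D\) of directions along which all remaining \(f_i\) are constant.

**Step 2.** Decide whether these \(f_i\) have a common direction of recession \(s\notin D\). If not, go to Step 4. Otherwise find such an \(s\) with algebraic coordinates.

**Step 3.** Delete each \(f_i\) that tends to \(-\infty\) along \(s\), replace the others by \(f_i^s\), and go to Step 1.

**Step 4.** Minimize \(F=\max_if_i\) on \(D^\perp\) to the required accuracy.

**THEOREM 5.1.** *Given convex flat functions and an integer \(N\ge1\), Algorithm A decides whether \(\mu=-\infty\), and otherwise computes \(\mu\) within \(1/N\). In particular, feasibility of \(f_i(x)\le0\), \(i=1,\dots,m\), can be decided whenever \(\mu\ne0\).*

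*Proof.* The conditions of Lemma 5.2 are first-order polynomial conditions on \(s\) with rational coefficients. Step 2 is therefore effective by Tarski's theorem [19].

In Step 3, \(\max_if_i(x+ts)\) decreases to the maximum of the new functions at \(x\), so \(\mu\) is unchanged. The new functions are convex, flat, and constant along \(D+\mathbb Rs\). Hence Step 3 occurs at most \(n\) times.

In Step 4, if \(D^\perp=\{0\}\), then \(\mu=F(0)\). Otherwise the restriction of \(F\) to \(D^\perp\) has no nonzero direction of recession, so its level sets are bounded [15, Theorems 8.4 and 8.7]. Search over integer radii and accuracies until \(F>F(0)\) is confirmed on a sphere about the origin in \(D^\perp\). By convexity, the minimum lies inside that sphere. Both the confirmation and the minimization can be done on finite grids, using computable Lipschitz bounds.

Finally, the system is feasible if \(\mu<0\) and infeasible if \(\mu>0\). ∎

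**Example 5.1.** Consider the convex flat functions

\[
f_1=2^{-x}(30+\sin\pi x)+y^2-1,\qquad f_2=1-y,\qquad f_3=y-x.
\]

The first is convex because \(30(\log2)^2>(\log2)^2+\pi^2\). The direction \(s=(1,0)\) deletes \(f_3\) and replaces \(f_1\) by \(y^2-1\), so \(\mu=0\). The system \(f_i\le b\), \(i=1,2,3\), is thus feasible for \(b>0\) and infeasible for \(b<0\). At \(b=0\) it is infeasible, although the reduced system is feasible. This is why Theorem 5.1 excludes the case \(\mu=0\).

## 6. CONCLUSIONS

For systems written with \(2^u\), \(\sin u\) and \(\arctan u\), convexity and analyticity do not make feasibility decidable. Every open set of feasible right-hand sides allowed by convexity, monotonicity and recursive enumerability actually occurs, apart from the empty set. No algorithm extends the identification of killing constraints in [12] to all such systems. Even under the growth condition, no feasibility test has a computable time bound.

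The formulas in our proofs are very long, and we have made no attempt to shorten them. Some structure beyond flat formulas is necessary for undecidability with a margin, by Theorem 5.1. We have not determined whether the arctangent can be omitted when arbitrary nesting is allowed.

## REFERENCES

1. R. A. Abrams, Projections of convex programs with unattained infima, *SIAM J. Control* **13** (1975), 706–718.
2. D. Azagra, Global and fine approximation of convex functions, *Proc. London Math. Soc.* **107** (2013), 799–824.
3. A. Berarducci and F. Gallinaro, On the elementary theory of the real exponential field, arXiv:2603.08365, 2026.
4. R. G. Jeroslow, There cannot be any algorithm for integer programming with quadratic constraints, *Oper. Res.* **21** (1973), 221–224.
5. Y. Lee, H. Boche, and G. Kutyniok, Computability of optimizers, *IEEE Trans. Inform. Theory* **70** (2024).
6. M. Laczkovich, The removal of \(\pi\) from some undecidable problems involving elementary functions, *Proc. Amer. Math. Soc.* **131** (2003), 2235–2240.
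7. M. Laczkovich and I. Z. Ruzsa, Elementary and integral-elementary functions, *Illinois J. Math.* **44** (2000), 161–182.
8. A. Macintyre and A. J. Wilkie, On the decidability of the real exponential field, in "Kreiseliana," pp. 441–467, A K Peters, Wellesley, MA, 1996.
9. S. S. Marchenkov, Superpositions of elementary arithmetic functions, *J. Appl. Ind. Math.* **1** (2007), 351–360.
10. Yu. V. Matiyasevich, "Hilbert's Tenth Problem," MIT Press, Cambridge, MA, 1993.
11. S. Mazzanti, Plain bases for classes of primitive recursive functions, *Math. Logic Quart.* **48** (2002), 93–104.
12. W. T. Obuchowska, On infeasibility of systems of convex analytic inequalities, *J. Math. Anal. Appl.* **234** (1999), 223–245.
13. B. Poonen, Undecidable problems: a sampler, arXiv:1204.0299, 2012.
14. D. Richardson, Some undecidable problems involving elementary functions of a real variable, *J. Symbolic Logic* **33** (1968), 514–520.
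15. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, NJ, 1970.
16. R. T. Rockafellar, Ordinary convex programs without a duality gap, *J. Optim. Theory Appl.* **7** (1971), 143–148.
17. R. I. Soare, "Recursively Enumerable Sets and Degrees," Springer-Verlag, Berlin, 1987.
18. E. Specker, Nicht konstruktiv beweisbare Sätze der Analysis, *J. Symbolic Logic* **14** (1949), 145–158.
19. A. Tarski, "A Decision Method for Elementary Algebra and Geometry," 2nd ed., Univ. of California Press, Berkeley, 1951.
20. P. S. Wang, The undecidability of the existence of zeros of real elementary functions, *J. Assoc. Comput. Mach.* **21** (1974), 586–589.
21. H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* **36** (1934), 63–89.
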